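# Periodic Chains on Dedicated Resources: Logarithmic Guarantees with Spare Capacity and an Exact Threshold at Full Utilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-triggered network sends each message periodically along a fixed route, so a message is a chain of non-preemptive tasks on dedicated resources. We consider harmonic periods, equal processing times within a chain, and routes that repeat no resource. For acyclic instances with a bottleneck resource whose schedule is given, Grus, Hanen and Hanzálek obtain maximum degeneracy at most $\eta r\,(D_{\max}(opt)+1)$. Here $\eta$ is the ratio between path lengths and $r=p^{\max}/p^{\min}$. Suppose that the bottleneck utilization $U$ and the least period $w$ satisfy $U+2p^{\max}/w\le 1-\varepsilon$ with $\varepsilon>0$. We give a randomized algorithm that replaces $\eta r$ by $O(\varepsilon^{-5}\log(2r)\min\{\rho,\log\log(4\hat H/w)\})$, where $\rho$ is the number of periods and $\hat H$ is the hyperperiod. It needs neither acyclicity nor a bottleneck schedule. For fixed $\rho$ and $\varepsilon$, it can also keep every chain within a factor $O(\log(2r))$ of its no-wait latency. When cycles are allowed, this latency factor is optimal up to $O(\log\log r)$. An additional hypothesis is unavoidable: at utilization one, any fixed ratio below $\eta r$ is strongly NP-hard to achieve, for all fixed rational bounds $\eta\ge1$ and $r>1$, even with two periods and a given bottleneck schedule.

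**Highlights**

- Spare capacity removes the path ratio from the degeneracy guarantee
- Spare capacity makes the dependence on $p^{\max}/p^{\min}$ logarithmic
- At full utilization, the ratio of offset schedules is optimal for $p^{\max}>p^{\min}$ unless P = NP

## 1. Introduction

### 1.1. Motivation

Control messages in vehicles and production lines must arrive regularly and soon after they are sent. In a time-sensitive network, regularity is enforced by repeating every transmission with zero jitter. Delay is measured by the *degeneracy*, which counts the periods a message needs beyond the first one.

Grus, Hanen and Hanzálek [1] proved a worst-case guarantee for this objective. They assume that the routes form an acyclic graph and share a bottleneck resource, and that each chain has a single processing time. Their *offset schedule* $\omega$ copies a given schedule of the bottleneck to all other resources and satisfies

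$$D_{\max}(\omega)\le \eta\,\frac{p^{\max}}{p^{\min}}\,\bigl(D_{\max}(opt)+1\bigr). \tag{1}$$

Both factors arise because all messages travel together. A short message keeps the pace of the longest one, and a message on a direct route waits for those on a detour. We ask when this loss can be avoided.

### 1.2. Related Work

Non-preemptive periodic scheduling is strongly NP-hard already on one resource with harmonic periods [2, 3]. First fit in order of increasing periods was analyzed in [4] and applied to the degeneracy of chains in [5]. Inequality (1) is Theorem 2 of the revised version of [1], and we know of no later improvement. The hardness result of [1] rests on the difficulty of finding any feasible schedule, so it does not apply once a bottleneck schedule is supplied. Li et al. [6] recently gave an exact no-wait algorithm for lines with unit lengths and power-of-two periods. Their model lets the position of a message vary between periods.

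Leighton, Maggs and Rao [7] routed unit packets in time proportional to congestion plus dilation. Andrews et al. [8] obtained delay $O(\text{distance}+1/\text{rate})$ for streams of unit packets at loads bounded away from one. With one period and equal lengths, our upper bound is close to these results. The further difficulties here are unequal non-preemptive lengths and zero jitter under several periods.

Our release times adapt the proof of Rothvoß [9], who fixes hierarchical random delays one level at a time while controlling conditional expected loads. We use the local lemma in the algorithmic form of Moser and Tardos [10]. Our latency lower bound borrows two ideas: random routes [9], and the fact that operations of very different lengths exclude one another, which Feige and Scheideler [11] used for job shops.

### 1.3. Outline and Contributions

Section 2 defines the model. Section 3 proves two lower bounds, and Section 4 gives the algorithm. Section 5 lists what remains open.

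All results assume harmonic periods, equal processing times within a chain, and routes without repeated resources. Write $r=p^{\max}/p^{\min}$. The contributions are:

- **A smaller ratio (Theorem 3(b)).** If there is a bottleneck and $U+2p^{\max}/w\le1-\varepsilon$ with $\varepsilon>0$, a randomized algorithm achieves
$$D_{\max}\le O\!\left(\varepsilon^{-5}\log(2r)\min\{\rho,\log\log(4\hat H/w)\}\right)\bigl(D_{\max}(opt)+1\bigr).$$
The support graph may have cycles, and no initial schedule is needed.
- **A guarantee for every chain (Theorem 3(a)).** Under the same condition, all latencies can be kept within $O(\varepsilon^{-5}\rho\log(2r))$ times their no-wait values. A form of the condition also covers networks without a bottleneck.
- **The exact threshold at utilization one (Theorem 1).** Unless P = NP, the factor in (1) cannot be lowered there for any fixed rational $\eta\ge1$ and $r>1$.
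- **A nearly matching latency bound (Theorem 2).** On support graphs with cycles, a factor $\Omega(\log r/\log\log r)$ over the no-wait latency can be unavoidable, even with one period and $U=1/4$.

## 2. Periodic Scheduling with Dedicated Resources

### 2.1. Problem Description

We use the notation of [1]. The superscript $k$ always indexes a chain, and $\log$ has base 2.

**Definition 1 (Instance).** There are $\mu$ chains. Chain $\mathcal C^k$ has $n^k$ tasks, assigned to pairwise distinct resources. All of them have the positive integer processing time $p^k$ and the period $T^k$. The periods are integers $\tau(1)<\dots<\tau(\rho)$, each dividing the next. We put $w=\tau(1)$ and $\hat H=\tau(\rho)$.

**Definition 2 (Schedule).** A schedule gives each task an integer start time $t_i^k$, after which the task repeats every $T^k$ time units. It is *feasible* if $t_{i+1}^k\ge t_i^k+p^k$ for all $i,k$ and no two occurrences overlap on a resource.

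**Definition 3 (Objectives).** The latency and the degeneracy of $\mathcal C^k$ are
$$S^k=t^k_{n^k}+p^k-t^k_1,\qquad D^k=\lceil S^k/T^k\rceil-1 .$$
We write $D_{\max}=\max_kD^k$ and $D_{sum}=\sum_kD^k$. Their optimal values are $D_{\max}(opt)$ and $D_{sum}(opt)$.

The *utilization* of a set of tasks is the sum of their ratios $p^k/T^k$. The largest utilization of a resource is denoted by $U$.

### 2.2. Special Properties

The *support graph* has an arc $(m,m')$ whenever some chain uses resource $m'$ directly after $m$. If this graph is acyclic, $\eta$ is the largest ratio between the numbers of nodes of two directed paths with the same ends. A *bottleneck* is a resource used by every chain.

**Definition 4 (Size classes and slack).** For $c\ge0$, let $P_c=2^{-c}p^{\max}$. Class $c$ consists of the chains with $P_c/2<p^k\le P_c$. Let $u_c$ be the largest utilization of class $c$ on a single resource. Let $s\le\log(2r)$ be the number of nonempty classes. The *slack* of the instance is
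$$\varepsilon=1-\sum_cu_c-\frac{2p^{\max}}w .$$

If there is a bottleneck, or if $r<2$, then $\sum_cu_c=U$.

### 2.3. Structural Properties

No chain can finish faster than its *no-wait latency* $n^kp^k$. Therefore
$$n^kp^k\le\bigl(D_{\max}(opt)+1\bigr)T^k\qquad\text{for all }k. \tag{2}$$

A collision repeats with the hyperperiod. We may thus let every task repeat in both directions of time, and we do so throughout.

**Lemma 1.** *Rational start times that satisfy the precedence and resource constraints can be turned into a feasible schedule. Each latency grows by less than one.*

*Proof.* Shift all times so that they are nonnegative, and round them down. Each precedence constraint, and the order of any two occurrences on a resource, is an inequality $t'-t\ge z$ with an integer $z$. Rounding down preserves such inequalities. ∎

## 3. Complexity Analysis

### 3.1. Fully Utilized Bottleneck with Two Periods

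We reduce from 3-PARTITION, which is strongly NP-complete [12]. Its input consists of integers $a_1,\dots,a_{3q}\in(Z/4,Z/2)$ with sum $qZ$. The question is whether they split into $q$ triples of sum $Z$.

Fix integers $\alpha\ge\beta\ge1$ and a rational $r_0>1$. Inputs with bounded $q$ can be solved by enumeration, so we assume that $q$ is large. Asymptotic notation in this subsection refers to $q\to\infty$ and is uniform in $Z$.

#### 3.1.1. A Packing Problem with a Known Solution

Put $B=q+1$, $c=3q+2$, $G=2\alpha q^3$ and $g=G+c$. We create $Bg$ *items*, each carrying a vector.

| Item | Copies | Vector |
|---|---|---|
| number $i$, for $1\le i\le 3q$ | 1 | $(a_i,0,0,0)$ |
| dummy | $q$ | $(Z,0,1,0)$ |
| compensator | $q$ | $(0,0,-1,0)$ |
| $K_0$ | 1 | $(-(q-1)Z,-G,-q,0)$ |
| $K_1$ | 1 | $(0,G,0,1)$ |
| $K_2$ | 1 | $(0,0,q,1)$ |
| token | $q-1$ | $(0,0,0,1)$ |
| plus item | $G$ | $(0,1,0,0)$ |
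| minus item | $G$ | $(0,-1,0,0)$ |
| filler | the rest | $(0,0,0,0)$ |

The *target* is $v^*=(Z,0,0,1)$. A set of items is *exact* if it has $g$ members and vector sum $v^*$.

**Lemma 2.**

1. *A partition of the items into $B$ exact sets can always be found in polynomial time.*
2. *For a no-instance, in every such partition the set containing $K_0$ contains all plus items.*
3. *For a yes-instance, the items split into $B$ sets of $c$ items with sum $v^*$ (cores) and $Bq^3$ sets of $2\alpha$ items with sum zero (blocks).*

*Proof.* (1) The first set consists of $K_0$, $K_2$, all numbers and all plus items. Each of the other $q$ sets receives a dummy and a compensator. One of them also receives $K_1$ and all minus items, and each remaining one receives a token. Fillers complete the sets.

(2) Suppose that $K_1$ is in the set of $K_0$. The fourth coordinate excludes $K_2$ from this set, so the third coordinate forces all dummies into it. In each of the other $q$ sets the numbers then sum to $Z$, which solves 3-PARTITION. Hence $K_1$ lies elsewhere, and the second coordinate forces all plus items into the set of $K_0$.

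(3) One core contains $K_0$, $K_1$ and all dummies. Another contains $K_2$, all compensators and one triple of the solution. Each remaining core contains a token and a triple. Complete the cores with fillers. The items left over form pairs of sum zero, and we join $\alpha$ pairs into each block. ∎

#### 3.1.2. The Scheduling Instance

Let $R$ be one plus the sum of the absolute values of all coordinates of all items and of $v^*$. Put
$$\langle v\rangle=v_1+v_2R+v_3R^2+v_4R^3,\qquad P=qR^4,\qquad h=gP+\langle v^*\rangle .$$
An item with vector $v$ becomes a chain with processing time $P+\langle v\rangle$, which lies between $(1-1/q)P$ and $(1+1/q)P$.

If $v$ is a sum of distinct items minus $v^*$, its coordinates are smaller than $R$ in absolute value. Then $|\langle v\rangle|<P$, and $\langle v\rangle=0$ only for $v=0$. Consequently, *a set of items has total processing time $h$ if and only if it is exact.*

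We add $N=g\lceil\sqrt q\,\rceil$ chains called *separators*, with processing time $p_0=\lceil(1+1/q)P/r_0\rceil$. Separators have period $w=Np_0+h$, and items have period $Bw$. For large $q$, separators are the shortest tasks and $r\le r_0$.

Let $L=q^3+1$ and $n=gL$. All chains visit the *junction* resources $b_0,\dots,b_n$ in this order. From $b_{i-1}$ to $b_i$, which we call *stage* $i$, the separators share a path with $\beta$ arcs and the items share a path with $\alpha$ arcs. The inner resources of these paths are new.

Two paths of the support graph with the same ends differ only in stages that both cross entirely. Hence $\eta\le\alpha/\beta$. Every junction is a bottleneck with utilization one. We obtain a feasible schedule of $b_0$ by alternating the train of all $N$ separators with the exact sets of Lemma 2(1). All numbers are polynomial in $q$ and $Z$, and
$$h=\Theta(q^3P),\qquad w=\Theta(q^{3.5}P),\qquad np_0/w=\Theta(q^{2.5}). \tag{3}$$

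The *delay* of a chain in stage $i$ is the difference between its start times on $b_i$ and on $b_{i-1}$.

**Lemma 3.** *For a yes-instance, $D_{\max}(opt)+1\le(1+o(1))\,n\beta p_0/w$.*

*Proof.* Call the cores and the blocks *parcels*. On $b_0$, follow each train of separators by one core and then $q^3$ blocks. This gives $L$ parcels of total length $h$ between consecutive trains.

To pass to the next junction, exchange every train with the parcel just before it. These parcels have a common length $\ell$, so the trains remain $w$-periodic. Then postpone the whole schedule by $\ell+\beta p_0$. Separators are delayed by exactly $\beta p_0$. Items are delayed by at least $\ell\ge2\alpha(1-1/q)P\ge\alpha p^{\max}$.

On the $j$th inner resource of a path, copy the start times from the previous junction and add $jp_0$ for separators or $jp^{\max}$ for items. The resulting schedule is feasible.

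A separator has latency $(n\beta+1)p_0$. During $L$ stages, each parcel is exchanged once and the lengths $\ell$ sum to $h$. An item is therefore delayed by $w+L\beta p_0$ in these stages, and its latency is at most $gw+n\beta p_0+p^{\max}$. Divided by its period $Bw$, this is $O(q^2)$. The claim follows from (3). ∎

**Lemma 4.** *For a no-instance, every feasible schedule has $D_{\max}+1\ge(1-o(1))\,n\alpha P/w$.*

*Proof.* We first show that the plus items stay together on every junction. We then show that the separators must keep their pace.

A junction is never idle. Let $[o_i,o_i')$ be a maximal separator-free interval on $b_i$ that contains an occurrence of $K_0$. Its length is at most $h$.

Cut time at the points $o_i+w\mathbb Z$. These are ends of separators, so no occurrence is cut. Each piece contains items of total length $h$, and $B$ consecutive pieces partition the items into exact sets. By Lemma 2(2), every plus item occurs in $[o_i,o_i+w)$. Cutting at $o_i'+w\mathbb Z$ shows that it also occurs in $[o_i'-w,o_i')$. The union of these two intervals is shorter than $Bw$, so the two occurrences coincide. Thus all plus items occur in $[o_i,o_i')$.

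The point $o_i$ is determined modulo $Bw$. Choose these points successively so that $d_i=o_i-o_{i-1}$ lies in $[-h,Bw-h)$. Write the start time of chain $k$ on $b_i$ as
$$o_i+y_i^kT^k+x_i^k,\qquad y_i^k\in\mathbb Z,\quad 0\le x_i^k<T^k .$$
Its delay in stage $i$ is
$$d_i+(y_i^k-y_{i-1}^k)T^k+x_i^k-x_{i-1}^k. \tag{4}$$

Let $p_+=P+R$ be the length of a plus item, and put $\Gamma=h-Gp_+\le(c+1)P$. In the coordinate $x$, the plus items are disjoint intervals inside $[0,h)$, and the separators are disjoint intervals inside $[Gp_+,w)$. Each family leaves length $\Gamma$ of its interval uncovered. So, for each family, the mean of $x_i^k$ lies in an interval of length $\Gamma$ that does not depend on $i$. Let $\Phi_i$ be the mean for separators minus the mean for plus items. Then $|\Phi_i-\Phi_j|\le2\Gamma$.

Let $A_i$ and $E_i$ be the mean delays of the separators and of the plus items in stage $i$. We claim that
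$$A_i+\zeta E_i\ge\alpha p_++\Phi_i-\Phi_{i-1},\qquad\text{where }\ \zeta=\max\Bigl\{\frac{3h}{Bw-2h},\frac{\alpha p_++2\Gamma}{Gp_+-\Gamma}\Bigr\}. \tag{5}$$

Since (4) is positive and $d_i<Bw-h$, every plus item has $y_i^k\ge y_{i-1}^k$.

*Case 1: $d_i>Gp_+$.* Then $E_i\ge Gp_+-\Gamma$. Together with $A_i\ge0$, this gives (5).

*Case 2: $d_i\le Gp_+$.* A separator has $x_i^k-x_{i-1}^k<w-Gp_+$, so positivity of (4) gives $y_i^k\ge y_{i-1}^k$ for separators too. Hence $A_i$ is at least the mean of $d_i+x_i^k-x_{i-1}^k$ over the separators.

Let $\phi$ be the fraction of plus items with $y_i^k>y_{i-1}^k$. Each of them is delayed by at least $Bw-2h$, so $3h\phi\le\zeta E_i$. For these items, $d_i+x_i^k-x_{i-1}^k\ge-2h\ge\alpha p_+-3h$. For the other plus items, this expression equals the delay and is at least $\alpha p_+$. Its mean over the plus items is thus at least $\alpha p_+-\zeta E_i$. Adding $\Phi_i-\Phi_{i-1}$ gives its mean over the separators, which proves (5).

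Now sum (5) over all stages. We have $\sum_iA_i\le(D_{\max}+1)w$ and $\sum_iE_i\le(D_{\max}+1)Bw$, so
$$(D_{\max}+1)\,w\,(1+\zeta B)\ge n\alpha p_+-2\Gamma .$$
By (3) and $\Gamma=O(qP)$, we have $\zeta B=O(q^{-1/2})$ and $\Gamma=o(nP)$. ∎

**Theorem 1.** *Fix rationals $\eta_0\ge1$, $r_0>1$ and $\gamma<\eta_0r_0$. Consider acyclic instances with two periods, $U=1$, $\eta\le\eta_0$ and $r\le r_0$, given together with a feasible schedule of a bottleneck. It is strongly NP-hard to find a schedule with*
$$D_{\max}\le\gamma\,\bigl(D_{\max}(opt)+1\bigr).$$
*For $\eta_0=1$, this holds even when the support graph is a line.*

*Proof.* Write $\eta_0=\alpha/\beta$ in lowest terms, and fix a rational $\gamma'$ with $\max\{\gamma,0\}<\gamma'<\eta_0r_0$. By Lemma 3, for a yes-instance such a schedule has $D_{\max}<\gamma'n\beta p_0/w$. Since $P/p_0\to r_0$, Lemma 4 and (3) show that no schedule of a no-instance meets this bound. ∎

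In these instances $p^{\max}/w\to0$. Short messages alone therefore do not help.

### 3.2. Latency on Support Graphs with Cycles

Even with much spare capacity, chains of different sizes cannot all stay close to their no-wait latencies.

**Theorem 2.** *For every large $s$, there is an instance with a bottleneck, $U=1/4$, $\varepsilon\ge1/2$ and $s=\Theta(\log r/\log\log r)$ size classes in which every feasible schedule has a chain with $S^k>\frac s8\,n^kp^k$. Its support graph may have cycles. One can require either a single period, or $n^kp^k=T^k$ for all $k$.*

*Proof.* We choose random routes and show that, while one class is busy, all classes of shorter tasks nearly stop.

Let $Q=2s^5$ and take $M=4sQ^s$ resources. Here we number the classes by increasing size. Class $c\in\{1,\dots,s\}$ has processing time $p_c=Q^c$ and period $T_c$, where either all $T_c=M$ or all $T_c=Mp_c$. It has $\mu_c=T_c/(4sp_c)\le M/(4s)$ chains. Each chain visits all resources in an independent, uniformly random order.

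A *segment* is a set of consecutive tasks of one chain. Put $\theta=1/(32s)$ and $K=\lceil5\theta^{-1}\ln M\rceil$. The routes can be chosen with the following property:

(∗) If at most $M$ disjoint segments avoid a common set of at least $\theta M$ resources, they contain fewer than $KM$ tasks in total.

Indeed, there are at most $M^{4M}$ choices of the segments and of the set. A fixed collection of $KM$ tasks avoids a fixed set with probability at most $(1-\theta)^{KM}\le M^{-5M}$.

Suppose that $S^k\le\frac s8n^kp^k$ for all $k$. Call one repetition of a chain a *message*. During an interval of length at most $T_c$, the number of messages of class $c$ under way is at most
$$\mu_c\Bigl(\frac{sMp_c}{8T_c}+2\Bigr)\le\frac M{32}+\frac M{2s}\le\frac M{16}. \tag{6}$$

Divide time into *$c$-windows* of length $p_c/2$. Let $x_c(t)$ be the fraction of resources on which a single occurrence of class $c$ covers the whole $c$-window containing $t$. By (6), $x_c\le1/16$. Every occurrence covers a window, so the time average of $x_c$ is at least $1/(8s)$.

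Suppose that $x_c\ge\theta$ on a $c$-window $I$, and let $c'<c$. By (6), the tasks of class $c'$ that run during $I$ form at most $M$ segments. These are disjoint because $|I|+p_{c'}\le T_{c'}$. They avoid the resources covered by class $c$. Thus (∗) gives
$$\int_Ix_{c'}(t)\,dt\le Kp_{c'}\le2K|I|/Q .$$

Considering the largest $c$ with $x_c(t)\ge\theta$, if there is one, we get
$$\sum_cx_c(t)\le s\theta+\frac1{16}+\sum_{c'<c}x_{c'}(t)\,\mathbf 1[x_c(t)\ge\theta],$$
where the last sum runs over all pairs. Averaging over time gives $\frac18\le\frac1{32}+\frac1{16}+s^2K/Q$. Since $K=O(s^2\log s)$, this is false for large $s$. ∎

## 4. Solution Approach and Algorithms

Assume that $\varepsilon>0$. The algorithm first computes release times that spread the work evenly (Section 4.1). It then packs each size class into its own part of the least period (Section 4.2). With a bottleneck, rounding some periods beforehand improves the dependence on $\rho$ (Section 4.3).

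Throughout this section,
$$\delta=1/\lceil12/\varepsilon\rceil,\qquad L=\lceil C_0\delta^{-2}\log(1/\delta)\rceil,$$
where $C_0$ is a large absolute constant. An algorithm is called *efficient* if its output is always correct and its expected running time is polynomial in the input length and $1/\varepsilon$. We use two known results.

**Hoeffding's inequality [13].** Consider a sum of at most $K$ independent variables, each ranging in an interval of length $b$. It exceeds its mean by more than $a$ with probability at most $\exp(-2a^2/(Kb^2))$.

**The algorithmic local lemma [10].** Consider finitely many events, each determined by a given set of independent variables. Two events are neighbors if these sets meet. Suppose that, for some $\pi\in(0,1)$, every event with $d$ neighbors has probability at most $\pi(1-\pi)^d$. Then repeatedly resampling the variables of an event that holds leads to an assignment in which no event holds. Each event is resampled at most $\pi/(1-\pi)$ times in expectation.

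### 4.1. Release Times

Fix a class $c$ and write $P=P_c$. Suppose that each task has an *effective period*, which is one of the $\tau(l)$ and does not exceed its true period.

A *group* consists of all tasks of the class with a given resource and a given effective period $T$. Its utilization $U_g$ is computed with $T$. A task released at time $a$ has *virtual releases* at all times in $a+T\mathbb Z$. These include its true periodic releases.

**Lemma 5.** *Given a rational $\Delta>0$ and rational gaps $G_i^k\ge0$, one can efficiently compute release times $a_i^k$ with the following properties.*

1. *We have $a_{i+1}^k\ge a_i^k+G_i^k$ and $a_{n^k}^k-a_1^k\le\sum_{i<n^k}(G_i^k+4\Delta)$.*
2. *For every group and every integer $\ell\ge0$, the work virtually released in any interval of length $y$ is at most*
$$(y+3\cdot2^\ell\Delta)\Bigl((1+4\delta)U_g+2\delta\,2^{-\ell/4}\,\frac{LP}{\Delta}\Bigr).$$

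*Proof.* We express the release times by bits so that (1) holds for every choice of the bits. We then fix the bits from the coarsest level to the finest.

*The bits.* Let $j_0\ge0$ be the least integer with $2^{j_0}\Delta\ge\hat H/\delta$. Put $\nu_j(i)=\lfloor(i-1)/4^j\rfloor$ and
$$a_i^k=\sum_{i'<i}G_{i'}^k+\Delta\sum_{j\ge0}2^j\bigl(\nu_j(i)+\xi^k_{j,\nu_j(i)}\bigr),$$
where $\xi^k_{j,\nu}\in\{0,1\}$ and all bits of levels $j\ge j_0$ are zero. Each bracket is nondecreasing in $i$ and grows along the chain by at most $2(n^k-1)/4^j$. This proves (1).

For a task, let $I_\ell$ be the half-open interval of length $2^\ell\Delta$ that starts at the release time obtained by setting all bits of levels below $\ell$ to zero. It contains the final release time. The bit of level $j$ decides which half of $I_{j+1}$ becomes $I_j$.

*The invariant.* Consider a group with effective period $T$. Its *checkpoints* are the multiples of $\theta=T/\lceil T/(\delta\Delta)\rceil$. We have $\theta\le\delta\Delta$, and either $\theta=T$ or $\theta\ge\delta\Delta/2$. Define the $T$-periodic function
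$$f_\ell(x)=2^{-\ell}\sum_{\text{tasks of the group}}\frac{p^k}P\,\bigl|I_\ell\cap(x+T\mathbb Z)\bigr| .$$
Put $\lambda=U_g\Delta/P$, $\Lambda=\lambda+L$ and $\delta_j=\delta2^{-j/4}/7$. Note that $\sum_{j\ge\ell}\delta_j\le\delta2^{-\ell/4}$. We ensure that, for all groups, checkpoints $x$ and levels $\ell$,
$$f_\ell(x)\le(1+\delta)\lambda+\Lambda\sum_{j\ge\ell}\delta_j . \tag{7}$$
For $\ell\ge j_0$ this holds because $|I_\ell\cap(x+T\mathbb Z)|\le(1+\delta)2^\ell\Delta/T$.

*One level.* Suppose that the bits above level $j$ are fixed and that (7) holds for $j+1$. Choose the bits of level $j$ uniformly at random, so that $\mathbb E f_j=f_{j+1}$. For each group and each checkpoint $x$ modulo $T$, consider the bad event
$$f_j(x)>f_{j+1}(x)+\delta_j\Lambda .$$

A task is *relevant* to this event if its interval $I_{j+1}$ meets $x+T\mathbb Z$. Each relevant task contributes at least $2^{-j-2}$ to $f_{j+1}(x)\le2\Lambda$. There are thus at most $K=2^{j+3}\Lambda$ relevant tasks.

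These tasks belong to distinct chains, so their bits are independent. The two halves of $I_{j+1}$ contain numbers of points of $x+T\mathbb Z$ that differ by at most one. Each term of $f_j(x)$ therefore ranges in an interval of length $2^{-j}$. By Hoeffding's inequality, the event has probability at most $\exp(-4\gamma K)$, where $\gamma=\delta_j^2/128$.

A task is relevant to at most $2^{j+3}/\delta$ events, and a bit is shared by at most $4^j$ tasks. Hence the event has at most $KN$ neighbors, where $N=8^{j+1}/\delta$. Take $\pi=\gamma/N$, which does not depend on the group. Then $\pi(1-\pi)^{KN}\ge\pi\exp(-2\gamma K)$, so the local lemma applies if $2\gamma K\ge\ln(N/\gamma)$. The left side is at least $\delta^22^{j/2}L/392$, and the right side is $O(j+\log(1/\delta))$. The condition therefore holds for a large $C_0$, and we obtain (7) for level $j$.

Events without relevant tasks never hold and can be discarded. The expected number of resamplings is then at most the number of tasks. Modulo $T$, the function $f_j-f_{j+1}$ is a step function with at most three breakpoints per task. A bad event can thus be found in polynomial time without listing the checkpoints. The number $j_0$ of levels is polynomial as well.

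*From checkpoints to intervals.* Let $W$ be the work virtually released in an interval of length $y$. Extend the interval by $2^\ell\Delta$ on both sides. The extension contains at most $(y+3\cdot2^\ell\Delta)/\theta$ checkpoints.

Each counted release lies in a translate of its interval $I_\ell$ by a multiple of $T$. This translate is contained in the extension and has at least $(1-\delta)2^\ell\Delta/\theta$ checkpoints. Summing (7) over the checkpoints of the extension gives
$$(1-\delta)\,\Delta\,\frac WP\le(y+3\cdot2^\ell\Delta)\bigl((1+2\delta)\lambda+\delta2^{-\ell/4}L\bigr).$$
Since $\delta\le1/12$, property (2) follows. ∎

### 4.2. Building a Schedule from Release Times

**Definition 5 (Labeling).** A *$\kappa$-labeling* gives each task an effective period and declares it *fast* or *slow*. For each class $c$ and each resource, the tasks of that class on that resource must satisfy three conditions:

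1. Their utilization, computed with effective periods, is at most $(1+\delta)u_c$.
2. The fast tasks have at most $\kappa$ distinct effective periods.
3. Every slow task has a longer true period than every fast task.

Let $n^k_{\rm slow}$ denote the number of slow tasks of $\mathcal C^k$.

**Lemma 6.** *From a $\kappa$-labeling, one can efficiently compute a feasible schedule in which every chain of class $c$ satisfies*
$$S^k\le13\,\delta^{-2}Ls\kappa\,P_c\,\bigl(n^k+2\rho^4n^k_{\rm slow}\bigr).$$

*Proof.* We pack each class into bins, place the bins in time, and finally bound the latencies.

*Releases.* For a nonempty class $c$, put
$$P=P_c,\qquad \Delta=Ls\kappa P,\qquad v=(1+6\delta)u_c+2\delta/s .$$
Give each task the *burst* $\beta=3\Delta$ if it is fast, and $\beta=6\rho^4\Delta$ if it is slow. Apply Lemma 5 with the gaps $\beta/\delta+\Delta$.

Fix a task with burst $\beta$. Consider the tasks of its class, on its resource, whose true periods do not exceed its own. In an interval of length $y$, they release work at most
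$$v\,(y+\beta). \tag{8}$$
If the fixed task is fast, all these tasks are fast, and we sum Lemma 5(2) over at most $\kappa$ groups with $\ell=0$. If it is slow, we sum over at most $\rho$ groups with $\ell=\lceil4\log\rho\rceil$.

*First fit.* Put $q=\lceil w/\Delta\rceil$ and $d=w/q\le\Delta$. On each resource, the class has one bin for each $z\in\mathbb Z$, associated with the release interval $[zd,(z+1)d)$. A bin is *full* when its load exceeds $(1+\delta)vd$.

Process the tasks in nondecreasing order of true periods. A task with release time $a$ and true period $T$ enters the first non-full bin $z\ge\lfloor a/d\rfloor$. Its repetitions enter the bins $z+(T/d)\mathbb Z$. Each is placed directly behind the current contents of its bin.

All earlier periods divide $T$. Hence the loads repeat every $T/d$ bins, and all repetitions receive the same position within their bins. Non-full bins exist because the average load is at most $u_cd$. No load ever exceeds
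$$\chi=(1+\delta)vd+P .$$

Consider a maximal run of $R$ full bins just before a task with burst $\beta$ is inserted. The bin before the run has never been full, so all work in the run was released within the run. By (8), $(1+\delta)vdR<v(Rd+\beta)$, that is, $Rd<\beta/\delta$. The chosen bin therefore satisfies
$$a-d<zd\le a+\beta/\delta .$$

The next task of the chain is released no earlier than $a+\beta/\delta+\Delta\ge(z+1)d$. So the bins $z_1,\dots,z_{n^k}$ of a chain strictly increase. By Lemma 5(1), their span $X=(z_{n^k}-z_1+1)d$ satisfies
$$X\le\sum_i\Bigl(\frac{\beta_i}\delta+5\Delta\Bigr)\le\frac{6\Delta}\delta\bigl(n^k+2\rho^4n^k_{\rm slow}\bigr). \tag{9}$$

*Placing the bins.* Divide time into rows of length $w$. Each nonempty class receives one contiguous zone, at the same position in all rows and on all resources. The zone consists of $q$ regular slots followed by $\lfloor\delta q\rfloor$ spare slots, each of length $\chi$. Bin $yq+x$, with $0\le x<q$, is executed in regular slot $x$ of row $y$.

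We have $q\chi\le(1+\delta)vw+\delta w/s+P$ and $\sum_cP_c\le2p^{\max}$. The total length of the zones is thus at most
$$(1+\delta)^2\Bigl(\sum_cu_c+\frac{2p^{\max}}w+9\delta\Bigr)w\le(1+\delta)^2(1-3\delta)\,w\le w .$$
So the zones fit, and in particular $\chi\le d$. Each task repeats with its true period, and all precedence and resource constraints hold.

*Latency.* The start time of bin $z$ differs from $zd$ by an amount that ranges in an interval of length less than $w$. Hence $S^k\le X+w$. If $X>\delta w$, this is at most $2X/\delta$.

If $X\le\delta w$, the chain spans at most $\lfloor\delta q\rfloor$ bins. If they lie in one row, then $S^k\le X$. Otherwise they lie in two consecutive rows. In that case, move each of its tasks from regular slot $x$ of the second row to spare slot $x$ of the first row, keeping its position within the slot. Do the same for all repetitions.

A spare slot receives occurrences from only one bin, so no collision arises. The chain now runs, in the right order, within $X/d$ consecutive slots. Again $S^k\le X$.

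In all cases $S^k\le2X/\delta$. Inequality (9) and Lemma 1 finish the proof. ∎

### 4.3. Reducing the Number of Periods with a Bottleneck

A bottleneck limits the number of chains with a short period, and (2) limits their lengths. Such chains can load only a few resources heavily. A chain with a much longer period can afford to be slow on these resources. Elsewhere, the short periods carry so little load that they can be rounded down.

**Lemma 7.** *If there is a bottleneck, one can compute in polynomial time a $\kappa$-labeling with $\kappa=O(\log\log(4\hat H/w)+\log(1/\delta))$ in which every chain of class $c$ satisfies*
$$n^k_{\rm slow}\le\frac{7\,Y\,T^k}{\rho^4P_c},\qquad\text{where }Y=\max_{k'}\frac{n^{k'}p^{k'}}{T^{k'}}.$$

*Proof.* Fix a nonempty class $c$. Let $U_{m,l}$ be the utilization of its tasks with period $\tau(l)$ on resource $m$. Put $K=\lceil8\log(7\rho/\delta)\rceil$. Call an index $h\le\rho$ *admissible* for $m$ if
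$$U_{m,l}\le u_c\sqrt{\tau(l)/\tau(h)}\qquad\text{for all }l\le h-K .$$
The index 1 is admissible. Take the largest admissible $h$. On $m$, tasks with periods up to $\tau(h)$ are fast, and the others are slow.

*Effective periods.* Periods with index above $h-K$ are kept. For $l\le h-K$, put $J_l=\log(\tau(h)/\tau(l))\ge h-l$. Repeatedly take the least remaining value $J$, and form a batch from all remaining indices with $J_l\le5J/4$. The shortest period of a batch becomes the effective period of all its tasks.

This multiplies $U_{m,l}$ by at most $2^{J_l/4}$. After rounding, the batches have total utilization at most
$$u_c\sum_{l\le h-K}2^{-J_l/4}\le7\cdot2^{-K/4}u_c\le\delta u_c .$$
Since $1\le J_l\le\log(\hat H/w)$, there are $O(\log\log(4\hat H/w))$ batches. The fast tasks have at most $K$ further periods. As $\rho\le\log(2\hat H/w)$, the bound on $\kappa$ follows.

*Slow tasks.* All chains use the bottleneck, so at most $2u_c\tau(l)/P_c$ chains of the class have period $\tau(l)$. Each contributes at most $Y$ to $\sum_mU_{m,l}$. Therefore
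$$\sum_mU_{m,l}\le2Yu_c\,\tau(l)/P_c .$$

Suppose that a chain with period $\tau(l')$ is slow on $m$. Then $l'$ is not admissible for $m$, so $U_{m,l}>u_c\sqrt{\tau(l)/\tau(l')}$ for some $l\le l'-K$. The number of such resources is at most
$$\frac{2Y\tau(l')}{P_c}\sum_{l\le l'-K}\sqrt{\frac{\tau(l)}{\tau(l')}}\le\frac{7Y\tau(l')}{P_c}\,2^{-K/2}\le\frac{7Y\tau(l')}{\rho^4P_c}.$$
The chain visits each of them at most once. ∎

### 4.4. Approximation Guarantees

**Theorem 3.** *There is an absolute constant $C$ with the following property. Consider an instance with harmonic periods, equal processing times within each chain, routes without repeated resources, and slack $\varepsilon>0$. A randomized algorithm, whose expected running time is polynomial in the input length and $1/\varepsilon$, computes:*

*(a) a feasible schedule in which every chain satisfies*
$$S^k\le C\varepsilon^{-5}\rho\log(2r)\cdot n^kp^k;$$

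*(b) if there is a bottleneck, a feasible schedule with*
$$D_{\max}\le C\varepsilon^{-5}\log(2r)\,\min\{\rho,\log\log(4\hat H/w)\}\,\bigl(D_{\max}(opt)+1\bigr).$$

*Proof.* Recall that $s\le\log(2r)$, that $P_c<2p^k$ for chains of class $c$, and that $\delta^{-2}L\log(1/\delta)=O(\varepsilon^{-5})$.

For (a), keep all periods and declare every task fast. This is a $\rho$-labeling, and Lemma 6 gives the bound.

For (b), the bound with $\rho$ follows from (a) and (2). For the other bound, apply Lemma 6 to the labeling of Lemma 7. Then
$$P_c\bigl(n^k+2\rho^4n^k_{\rm slow}\bigr)\le16\,YT^k,\qquad\text{so}\qquad D^k\le S^k/T^k\le208\,\delta^{-2}Ls\kappa\,Y .$$
By (2), $Y\le D_{\max}(opt)+1$. Return the better of the two schedules. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, let $F=\lceil C\varepsilon^{-5}\rho\log(2r)\rceil$. The schedule of part (a) satisfies $D^k+1\le F\,(D^k(t)+1)$ for every chain $k$ and every feasible schedule $t$. In particular,*
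$$D_{sum}+\mu\le F\,\bigl(D_{sum}(opt)+\mu\bigr).$$

*Proof.* We have $S^k\le Fn^kp^k\le FS^k(t)$, and $\lceil Fx\rceil\le F\lceil x\rceil$ because $F$ is an integer. ∎

For fixed $\rho$ and $\varepsilon$, Theorem 2 shows that part (a) is optimal up to a factor $O(\log\log r)$. Its variant with $n^kp^k=T^k$ shows that, on general support graphs, an analysis using only the lower bound (2) cannot reduce the ratio in part (b) below $\Omega(\log r/\log\log r)$.

## 5. Conclusion

The factor $\eta\,p^{\max}/p^{\min}$ in (1) is needed because the bottleneck may be saturated. At utilization one, it is the exact polynomial-time threshold unless P = NP, for all fixed rational $\eta\ge1$ and $p^{\max}/p^{\min}>1$. With a fixed positive slack and a fixed number of periods, it drops to $O(\log(2p^{\max}/p^{\min}))$ on any support graph.

The constants in Theorem 3 are large, and we make no claim about practical performance. When $\eta r$ is small, (1) remains the better guarantee, and one can compute both schedules and keep the better one.

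Three questions remain open. The first is the approximability of bottleneck instances with $1-2p^{\max}/w\le U<1$. The second is whether Theorem 3(b) needs any dependence on the periods. The third is whether acyclic instances with a bottleneck and fixed slack admit a constant ratio.

## List of Main Symbols

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\mu$ | number of chains | $n^k$ | number of tasks of $\mathcal C^k$ |
| $p^k$, $T^k$ | processing time, period | $S^k$, $D^k$ | latency, degeneracy |
| $w$, $\hat H$ | least period, hyperperiod | $\rho$ | number of periods |
| $r$ | $p^{\max}/p^{\min}$ | $\eta$ | ratio between path lengths |
| $P_c$, $u_c$ | size bound and utilization of class $c$ | $s$ | number of size classes |
| $U$ | largest resource utilization | $\varepsilon$ | slack |
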